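# When Is It Enough to Observe One's Own Wealth? Optimality Criteria for the Network Architectures of the Deep Primal SMP Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deep primal SMP algorithm of Wiedermann (2022) is designed for constrained utility maximization with random coefficients. Yet its control networks receive only the current wealth (classical architecture), or the current wealth and the previous position (semi-recurrent architecture). We ask when such strategies can approach the value of the problem as the networks grow and the grid is refined. We assume bounded coefficients and a class of utilities containing the logarithm and the powers in $(0,1)$. For Hölder continuous volatility, the classical architecture succeeds only if the optimal strategy, wherever it is nonzero, is a function of time and optimal wealth. If interest rate and volatility are constant and prices generate the filtration, we prove the converse for optimal strategies that are bounded and bounded away from zero. In the same markets, given a nonvanishing optimal strategy, the semi-recurrent architecture succeeds if and only if every claim on the strategy's track record can be hedged with its own portfolio and the bond. For logarithmic utility, product constraints and $m$ i.i.d. stocks with constant interest rate and volatility, both architectures beat the best deterministic strategy by only $o(m)$. Finally, we show that the value of Wiedermann's path dependent example, reported as $2.0515$, exceeds $2.069$, and that neither architecture reaches it.

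**Keywords.** Portfolio optimization under constraints, feedback controls, semi-recurrent networks, partial information, mutual funds.

## 1 Introduction

An investor who trains a neural network to choose her portfolio has to decide what the network may see. In a Markovian model with deterministic coefficients, time and wealth suffice. With random coefficients, one would like to keep this small input, since it does not grow with the number of stocks or the length of their history.

The deep primal SMP algorithm [17], which builds on [7], takes this path. Its position at a trading date is a function of the current wealth. Section 5.2 of [17] adds the previous position as a second input. It is acknowledged there that the first architecture is not ideal for non-Markovian problems, but the reported bounds are very tight even for path dependent drifts. This raises the question studied here: *in which markets can these two architectures attain the value of the problem?*

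Inspecting the optimal strategy does not settle this, because the investor controls her own observation. She may write information into the low digits of her wealth or her position, in the spirit of Witsenhausen's counterexample [18], and her position determines which combination of returns she sees next. We find that each channel behaves differently.

* The previous position is a perfect memory (Lemma 2.3).
* For Hölder continuous volatility, wealth provides no such memory on fine grids wherever the limiting position is nonzero (Theorem 3.3). This yields a criterion for the classical architecture (Theorem 3.4).
* For constant interest rate and volatility, with prices generating the filtration, wealth reveals one direction of the noise at a time. The nonvanishing limits of semi-recurrent strategies are then characterized by a hedging property (Theorem 4.2).

The approximation theorems we know, from deep hedging [5] to the recent work [2], feed the networks with market information that does not depend on the strategy. They do not cover our question. The closest relative of Theorem 3.3 is Lowther's theorem on limits of one-dimensional diffusions [14], whose Markov hypothesis fails for our wealth processes. The hedging property is a path dependent variant of the condition by which Schachermayer, Sîrbu and Taflin [15] explain mutual fund theorems. To our knowledge, it has not been connected with the approximation of strategies before.

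Section 2 introduces the problem. Sections 3 and 4 treat the two architectures. Section 5 computes the loss in large markets and revisits the path dependent example of [17]. Section 6 concludes.

## 2 The Utility Maximization Problem and Its Wealth-Based Strategies

### 2.1 The Market Model

Let $B$ be an $m$-dimensional Brownian motion on $[0,T]$ with completed natural filtration $\mathbb F$. The interest rate $r$, drift $\mu$ and volatility matrix $\sigma$ are bounded and progressively measurable, and $\sigma\sigma^\top$ is uniformly positive definite. The stocks satisfy $dS_j=S_j(\mu_j\,dt+\sigma_{j\cdot}\,dB)$. We put
$$\theta:=\sigma^{-1}(\mu-r\mathbf 1),\qquad W:=B+\int_0^\cdot\theta\,dt,\qquad L:=\mathcal E\Big(\int_0^\cdot\theta^\top dW\Big).$$
Then $W$ is a Brownian motion under the measure $\mathbb Q$ given by $d\mathbb P=L(T)\,d\mathbb Q$.

Let $K\neq\{0\}$ be a closed convex subset of $\mathbb R^m$ containing $0$. The set $\mathcal A$ consists of the $K$-valued processes in $H^2$, the space of progressively measurable $\pi$ with $\mathbb E\int_0^T|\pi|^2dt<\infty$. With $\alpha:=\sigma^\top\pi$, wealth evolves as
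$$dX^\pi=X^\pi(r\,dt+\alpha^\top dW),\qquad X^\pi(0)=x_0>0.$$
The utility $U\in C^2((0,\infty))$ is strictly increasing and strictly concave, and
$$xU'(x)\le C(1+x^p)\quad\text{for some }p\in(0,1).$$
This bound follows from [17, Assumption 2.2]. We write $J(\pi):=\mathbb E[U(X^\pi(T))]$ and $V:=\sup_{\mathcal A}J$. If $\pi^*\in\mathcal A$ is optimal, $X^*$ denotes its wealth.

For processes, "a.e." refers to $\mathbb P\otimes dt$. We say $\pi^n\to\pi$ *in probability* if $\int_0^T|\pi^n-\pi|^2dt\to0$ in probability. The next lemma is of a familiar type (cf. [10]).

**Lemma 2.1.** *$V$ is finite, and $J$ is real-valued and $H^2$-continuous on $\mathcal A$. If $\pi^*$ is optimal and $J(\pi^n)\to V$, then $\pi^n\to\pi^*$ in probability.*

*Proof.* We have $|U(x)|\le C(1+x^p+|\log x|)$. Since $\mathbb E_{\mathbb Q}X^\pi(T)$ is bounded in $\pi$ and $L(T)$ has all moments, Hölder's inequality bounds $\mathbb E[X^\pi(T)^{p'}]$ uniformly for $p<p'<1$. Convergence in $H^2$ implies $L^1$-convergence of $\log X^\pi(T)$. The first claims follow by uniform integrability.

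Convex combinations of admissible wealth processes are admissible wealth processes. Differentiating along them, by monotone convergence, gives
$$\mathbb E\big[U'(X^*(T))(X^\pi(T)-X^*(T))\big]\le0,\qquad\pi\in\mathcal A.\tag{1}$$
Let $\mathbb P^*$ have density proportional to $X^*(T)U'(X^*(T))$. Apply (1) to the strategy equal to $\pi^n$ on $A\times(s,t]$, $A\in\mathcal F_s$, and to $\pi^*$ elsewhere. This shows that $R^n:=X^{\pi^n}/X^*$ is a $\mathbb P^*$-supermartingale. Moreover, at time $T$,
$$0\le\mathbb E\big[U(X^*)+U'(X^*)(X^{\pi^n}-X^*)-U(X^{\pi^n})\big]\le V-J(\pi^n),$$
so $R^n(T)\to1$ in probability by strict concavity. Let $\tau_n$ be the exit time of $R^n$ from $(1/2,2)$, capped at $T$. Then
$$\mathbb E^*|R^n(\tau_n)-1|\le2\,\mathbb E^*(1-R^n(\tau_n))^+\le2\,\mathbb E^*(1-R^n(T))^+\to0.$$
Hence $\mathbb P^*(\tau_n<T)\to0$, and Itô's formula yields
$$\tfrac12\mathbb E^*\int_0^{\tau_n}|\sigma^\top(\pi^n-\pi^*)|^2dt\le-\mathbb E^*\log R^n(\tau_n)\to0.\qquad\square$$

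### 2.2 The Two Architectures

**Definition 2.2.** Let $t_i:=iT/N$. Consider strategies $\pi\in\mathcal A$ which are constant on each $[t_i,t_{i+1})$. We write $\pi\in\mathcal A^c_N$, $\mathcal A^r_N$ or $\mathcal A^h_N$ if, for $i\ge1$ and Borel maps $f_i$ with values in $K$, the position $\pi(t_i)$ equals
$$f_i(X^\pi(t_i)),\qquad f_i(X^\pi(t_i),\pi(t_{i-1}))\qquad\text{or}\qquad f_i(X^\pi(t_1),\dots,X^\pi(t_i)),$$
respectively. The corresponding suprema of $J$ are $V^c_N\le V^r_N\le V^h_N$. We set
$$V^c:=\limsup_{N\to\infty}V_N^c,\qquad V^r:=\limsup_{N\to\infty}V_N^r.$$

The first two classes are the classical and the semi-recurrent architecture of [17]. We use the exact wealth rather than its Euler approximation, so these strategies can be traded and $V^c\le V^r\le V$. Let $\mathcal A^0_N$ consist of the members of $\mathcal A_N^r$ which take finitely many values, all nonzero.

**Lemma 2.3.** *In each of the three classes, the strategies given by bounded continuous maps are $H^2$-dense. Moreover, $\mathcal A_N^0$ is $H^2$-dense in $\mathcal A_N^h$. Consequently $V_N^r=V_N^h$ and $V^r=\sup_NV_N^r$.*

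*Proof.* For each $\omega$, the ratio $X^\pi(t_{i+1})/X^\pi(t_i)$ is continuous in $\pi(t_i)$. We replace the maps backwards in time. Suppose $f_{i+1},\dots,f_{N-1}$ are already bounded and continuous. Approximate $f_i$, in $L^2$ of the law of its argument, by bounded continuous maps projected onto $K$. Then $\pi(t_i)$ converges in $L^2$, and the later positions converge boundedly in probability. This proves the first claim.

Now let $\pi\in\mathcal A_N^h$ be given by bounded continuous maps. Partition $(0,\infty)$ into finitely many intervals. For every sequence of cells $c_1,\dots,c_i$, including the empty one, choose $k_i(c_1,\dots,c_i)\in K\setminus\{0\}$ within $\varepsilon$ of a value of $f_i$ on $c_1\times\dots\times c_i$, where $f_0:=\pi(0)$. As $K$ has no isolated points, these vectors can be chosen pairwise distinct.

At $t_i$, hold the vector belonging to the cells visited so far. The previous position identifies all earlier cells, so this strategy lies in $\mathcal A_N^0$. By induction over $i$, it converges boundedly and almost surely to $\pi$ as $\varepsilon\to0$ and the partition becomes fine on compact sets. The last claim follows from Lemma 2.1 and $\mathcal A_N^h\subseteq\mathcal A_{kN}^h$. $\square$

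By the universal approximation theorem, the suprema do not change if the $f_i$ are neural networks followed by projections onto compact convex subsets of $K$.

### 2.3 Constant Interest Rate and Volatility

Our equivalences use the following assumption, which is imposed only where stated.

**Assumption 2.4.** *$r$ and $\sigma$ are constant, and $W$ generates $\mathbb F$.*

The second condition says that prices generate $\mathbb F$. It holds whenever $\mu$ is a functional of past prices.

We call $\pi$ *nonvanishing* if $\pi\neq0$ a.e., and then define
$$u:=\alpha/|\alpha|,\qquad Z:=\int_0^\cdot u^\top dW.$$
The process $Z$ is a $\mathbb Q$-Brownian motion. For constant $r,\sigma$ and a strategy on the grid,
$$\log\frac{X^\pi(t_{i+1})}{X^\pi(t_i)}=\Big(r-\frac{|\alpha(t_i)|^2}2\Big)\frac TN+|\alpha(t_i)|\,\Delta Z_i,\qquad\Delta Z_i:=Z(t_{i+1})-Z(t_i).\tag{2}$$
By induction, such a strategy lies in $\mathcal A^h_N$ exactly if each $\pi(t_i)$ is a function of $\Delta Z_0,\dots,\Delta Z_{i-1}$.

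**Lemma 2.5.** *Under Assumption 2.4, let $\Xi^n,\Xi$ be $\mathcal F_T$-measurable with values in a Polish space. Suppose that*
$$\mathbb E_{\mathbb Q}\big[\Phi(\Xi^n)e^{\mathrm i\int_0^Th^\top dW}\big]\to\mathbb E_{\mathbb Q}\big[\Phi(\Xi)e^{\mathrm i\int_0^Th^\top dW}\big]$$
*for all bounded continuous real $\Phi$ and deterministic step functions $h$. Then $\Xi^n\to\Xi$ in probability.*

*Proof.* The exponentials are total in $L^2(\mathcal F_T,\mathbb Q)$, so $\Phi(\Xi^n)\to\Phi(\Xi)$ weakly. Taking $\Phi^2$ and $h=0$ shows that the norms converge, so the convergence is strong. A countable family of such $\Phi$ generates the topology. $\square$

## 3 The Classical Architecture: Limits of Wealth Feedbacks

The maps $f_i$ may oscillate arbitrarily fast, so weak convergence says nothing about $f_i(X^\pi(t_i))$. We need estimates in total variation. Nearly optimal strategies obey no uniform ellipticity bounds, and the first estimate is designed to avoid them.

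### 3.1 Two Estimates in Total Variation

In this subsection, $\xi$ is a real Itô process with $d\xi=b\,dt+a^\top dB$, and $\mathcal L$ denotes a law.

**Lemma 3.1.** *If $\xi(0)=0$ and $e$ is a unit vector, then*
$$\int_0^1d_{TV}\big(\mathcal L(\xi(t)),N(0,t)\big)dt\le8\Big(\mathbb E\Big[1\wedge\int_0^1\big(|b|+|a-e|^2\big)dt\Big]\Big)^{1/16}.$$

*Proof.* Write the expectation as $\varepsilon^2$, where we may assume $\varepsilon>0$. Replace $(b,a)$ by $(0,e)$ once the running integral reaches $\varepsilon$. This changes $\xi$ with probability at most $\varepsilon$. For the modified process,
$$\int_0^1|b|\,dt\le\varepsilon,\qquad\int_0^1\big||a|^2-1\big|\,dt\le3\sqrt\varepsilon,\qquad\mathbb E|\xi(t)-e^\top B(t)|\le2\sqrt\varepsilon.$$
Let $\varphi_\eta$ be the $N(0,\eta)$ density, $0<\eta\le1$, and define functions of $(t,x)$ by
$$\rho:=\mathbb E[\varphi_\eta(x-\xi(t))],\qquad\nu:=\mathbb E[(|a(t)|^2-1)\varphi_\eta(x-\xi(t))],\qquad\beta:=\mathbb E[b(t)\varphi_\eta(x-\xi(t))].$$
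Put $G:=\varphi_{t+\eta}$, $w:=\rho-G$ and $D(t,x):=\int_{-\infty}^xw(t,y)\,dy$. As a difference of distribution functions, $D$ satisfies $|D|\le1$ and $\int|D|\,dx\le2\sqrt\varepsilon$. Itô's formula gives $\partial_tD=\frac12\partial_x(w+\nu)-\beta$, whence
$$\frac d{dt}\int D^2dx=-\int w(w+\nu)\,dx-2\int D\beta\,dx.\tag{3}$$

Both $\rho$ and $\rho+\nu$ are nonnegative, that is, $w\ge-G$ and $w+\nu\ge-G$. We claim that
$$w(w+\nu)\ge(w^-)^2-G|\nu|.\tag{4}$$
If $w<0$, this follows from $|w|\le G$. If $w\ge0$ and $w+\nu\ge0$, it is trivial. If $w\ge0>w+\nu$, then $w\le|\nu|$ and $|w+\nu|\le G$.

Multiply (3) by $t$ and integrate over $[0,1]$. By (4) and $tG\le1$,
$$\iint t\,(w^-)^2\le\iint D^2+\iint|\nu|+2\iint|\beta|\le7\sqrt\varepsilon.$$
Let $\lambda:=\varepsilon^{1/8}$. We use Cauchy–Schwarz on $\{t\ge\lambda,\ |x|\le1/\lambda\}$ and $w^-\le G$ elsewhere. This yields
$$\iint w^-\le\sqrt{14}\,\varepsilon^{1/4}/\lambda+\lambda+2\lambda^2\le7\varepsilon^{1/8}.$$
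The integral $\int w^-dx$ is the total variation distance of the two smoothed laws. Let $\eta\to0$, use lower semicontinuity and Fatou's lemma, and add $\varepsilon$ for the modification. $\square$

Identity (3) is the classical $H^{-1}$ energy identity (cf. [4]). Positivity is used to obtain strong $L^1$-convergence in a similar spirit in [8].

Lemma 3.1 concerns most times, whereas the networks read the wealth at grid points. The next lemma bridges the last step by freezing the coefficient, an idea from [9].

**Lemma 3.2.** *Let $l\le1$ and $0<\gamma\le1/2$. Suppose that, on $[t,t+l)$, we have $|b|\le H$ and $1/H\le|a|\le H$, and that $a$ is $\gamma$-Hölder with constant $H$. Then*
$$d_{TV}\big(\mathcal L(\xi(t+l)\mid\mathcal F_t),N(\xi(t),|a(t)|^2l)\big)\le C(H,\gamma)\,l^\gamma.$$

*Proof.* Put $l_k:=2^{-k}l$, $s_k:=t+l-l_k$ and
$$\zeta_k:=\xi(s_k)+a(s_k)^\top(B(t+l)-B(s_k)).$$
Given $\mathcal F_{s_{k+1}}$, both $\zeta_k$ and $\zeta_{k+1}$ are Gaussian. Their variances are comparable to $l_k$ and have ratio $1+O(l_k^\gamma)$. Their means differ by
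$$\int_{s_k}^{s_{k+1}}b\,dt+\int_{s_k}^{s_{k+1}}(a-a(s_k))^\top dB,$$
whose absolute value has $\mathcal F_t$-conditional expectation $O(l_k^{1/2+\gamma})$. Hence their $\mathcal F_t$-conditional laws are $O(l_k^\gamma)$ apart in total variation. Sum over $k$ and use $\zeta_k\to\xi(t+l)$. $\square$

### 3.2 The Optimality Criterion

**Theorem 3.3.** *Suppose that the paths of $\sigma$ are $\gamma$-Hölder for some $\gamma>0$, with a possibly random constant. Let $\pi^n\in\mathcal A^c_{N_n}$ with $N_n\to\infty$, and let $\pi^n\to\pi\in\mathcal A$ in probability. Then there is a Borel map $f$ such that*
$$\pi(t)=f(t,X^\pi(t))\quad\text{a.e. on }\{\pi\neq0\}.\tag{5}$$

*Proof.* We may assume $\gamma\le1/2$. Let $\xi^n$ and $\xi$ be the logarithmic wealth processes. Then $d\xi=b\,dt+\alpha^\top dB$ with $b=r+\alpha^\top\theta-|\alpha|^2/2$, and likewise for $\xi^n$. In probability, $b^n\to b$ in $L^1([0,T])$ and $\xi^n\to\xi$ uniformly. Let $\bar t$ be the first point after $t$ in the $n$th grid.

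*Step 1. The last step before a grid point is almost Gaussian.*

Let $\tau_H$ be the first time at which the Hölder seminorm of $\sigma$ on $[0,\cdot]$ exceeds $H$, capped at $T$. Apply Lemma 3.2 on $[t,\bar t)$, where $\pi^n$ is constant, with $\sigma$ stopped at $\tau_H$ in the stochastic integral. On $\{1/H\le|\pi^n(t)|\le H\}$, we get
$$d_{TV}\big(\mathcal L(\xi^n(\bar t)\mid\mathcal F_t),N(\xi^n(t),|\alpha^n(t)|^2(\bar t-t))\big)\le C_HN_n^{-\gamma}+\mathbb P(\tau_H<T\mid\mathcal F_t).$$
Letting $n\to\infty$ and then $H\to\infty$ shows that the left-hand side tends to zero in measure on $\{\pi\ne0\}$.

*Step 2. Conditional laws over short horizons.*

Fix $s<T$ which is almost surely a right $L^2$-Lebesgue point of $\alpha$. Almost every $s$ qualifies. Put $v:=|\alpha(s)|$ and $\Gamma_t:=N(\xi(s),v^2(t-s))$. We claim that
$$\lim_{\delta\to0}\limsup_{n\to\infty}\mathbb E\Big[\mathbf 1_{\{v>0\}}\frac1\delta\int_s^{s+\delta}d_{TV}\big(\mathcal L(\zeta_t\mid\mathcal F_s),\Gamma_t\big)dt\Big]=0\tag{6}$$
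for each of the choices $\zeta_t=\xi(t)$, $\xi^n(t)$ and $\xi^n(\bar t)$.

Condition on $\mathcal F_s$ and apply Lemma 3.1 to $(\xi^n(s+\delta\,\cdot)-\xi^n(s))/(v\sqrt\delta)$, with $e=\alpha(s)/v$. The integral on its right-hand side becomes
$$\int_s^{s+\delta}\Big(\frac{|b^n(t)|}{v\sqrt\delta}+\frac{|\alpha^n(t)-\alpha(s)|^2}{v^2\delta}\Big)dt.$$
As $n\to\infty$, this converges in probability to the same expression without $n$. The latter tends to zero with $\delta$, by the choice of $s$. Since $\xi^n(s)\to\xi(s)$, we obtain (6) for the first two choices.

For the third, recall that convolution does not increase $d_{TV}$. Hence its distance in (6) is at most
$$\mathbb E\Big[d_{TV}\big(\mathcal L(\xi^n(\bar t)\mid\mathcal F_t),N(\xi^n(t),v^2(\bar t-t))\big)\Bigm|\mathcal F_s\Big]+d_{TV}\big(\mathcal L(\xi^n(t)\mid\mathcal F_s),\Gamma_t\big)+d_{TV}(\Gamma_{\bar t},\Gamma_t).$$
The second term has been treated, and the third vanishes as $n\to\infty$. By Step 1, the distance in the first term is asymptotically bounded by $d_{TV}(N(0,|\alpha(t)|^2),N(0,v^2))$, which equals $1$ where $\alpha(t)=0$. Its average over $(s,s+\delta)$ tends to zero with $\delta$.

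*Step 3. Identifying the feedback map.*

Let $\kappa(x):=x/(1+|x|)$, and let $f^n_i$ be the maps of $\pi^n$. Define
$$g^n(t,y):=\kappa(f^n_{i+1}(e^y)),\qquad t\in[t_i,t_{i+1}),$$
with $g^n:=0$ on the last interval. Off that interval, $g^n(t,\xi^n(\bar t))=\kappa(\pi^n(t+T/N_n))$. Thus $g^n(t,\xi^n(\bar t))\to\kappa(\pi(t))$ in $L^1(\mathbb P\otimes dt)$.

Along a subsequence, $g^n$ converges weak-$*$ in $L^\infty([0,T]\times\mathbb R)$ to a Borel map $g$ with $|g|\le1$. On $\{v>0\}$, the measure $\Gamma_t(dy)\,dt$ has an integrable density, so
$$\int_s^{s+\delta}\!\!\int g^n(t,y)\,\Gamma_t(dy)\,dt\to\int_s^{s+\delta}\!\!\int g(t,y)\,\Gamma_t(dy)\,dt.$$
Use (6) with $\xi^n(\bar t)$ on the left and with $\xi(t)$ on the right. It follows that
$$\mathbf 1_{\{v>0\}}\,\mathbb E\Big[\frac1\delta\int_s^{s+\delta}\big(\kappa(\pi(t))-g(t,\xi(t))\big)dt\Bigm|\mathcal F_s\Big]\to0\quad\text{in }L^1\text{ as }\delta\to0.$$
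By Lebesgue's differentiation theorem, $\kappa(\pi(s))=g(s,\xi(s))$ a.e. on $\{\pi\neq0\}$. As $\kappa$ is a homeomorphism onto the open unit ball, (5) follows. $\square$

**Theorem 3.4.** *Let $\pi^*\in\mathcal A$ be optimal.*

*(i) If $\sigma$ is as in Theorem 3.3 and $V^c=V$, then $\pi^*$ satisfies (5).*

*(ii) If Assumption 2.4 holds and $c\le|\pi^*|\le C$ for constants $c,C>0$, then $V^c=V$ if and only if $\pi^*$ satisfies (5).*

*Proof.* Necessity follows from Lemma 2.1 and Theorem 3.3.

For sufficiency, we work under $\mathbb Q$. We may assume that $F(t,y):=f(t,e^y)$ takes values in $K_0:=K\cap\{c\le|\cdot|\le C\}$. Then $\xi=\log X^*$ solves
$$d\xi=\big(r-\tfrac12|\sigma^\top F(t,\xi)|^2\big)dt+F(t,\xi)^\top\sigma\,dW.\tag{7}$$
We use three known results.

(a) A real Itô process $\zeta$ with bounded coefficients and diffusion coefficient bounded away from zero satisfies $\mathbb E\int_0^T|g(t,\zeta(t))|\,dt\le C'\|g\|_{L^2([0,T]\times\mathbb R)}$. The constant depends only on the bounds and $T$ [11, Section 2.3].

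(b) One-dimensional SDEs with bounded measurable, uniformly elliptic coefficients are unique in law [16, Exercise 7.3.3, with Girsanov's theorem].

(c) Uniqueness in law implies uniqueness of the joint law of the solution and the driving Brownian motion [6].

Choose $K_0$-valued maps $F^k\to F$ Lebesgue-a.e., each constant on the cells of a finite rectangular partition. Define $\pi^k\in\mathcal A^c_{N_k}$ by $\pi^k(t_i):=F^k(t_i,\xi^k(t_i))$, where $\xi^k:=\log X^{\pi^k}$. By (a), the expected time which $(t,\xi^k(t))$ spends near the cell boundaries is small, uniformly in $N_k$. We can therefore choose $N_k\ge k$ with
$$\mathbb E_{\mathbb Q}\int_0^T|\pi^k-F^k(t,\xi^k)|^2dt\le1/k.$$
By (a) and the tightness of $\sup_t|\xi^k(t)|$, also $\mathbb E_{\mathbb Q}\int_0^T|\pi^k-F(t,\xi^k)|^2dt\to0$.

The pairs $(\xi^k,W)$ are tight, and (a) passes to their limit points. Thus $F$ can be replaced by a bounded continuous map at a uniformly small cost, and every limit point solves (7), as in [11, Section 2.6]. By (b) and (c), $(\xi^k,W)\to(\xi,W)$ in law. Lemma 2.5 gives $\xi^k\to\xi$ in probability. The same replacement of $F$ then gives $\pi^k\to\pi^*$ in probability, and in $H^2$ by boundedness. Lemma 2.1 concludes the proof. $\square$

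**Example 3.5.** Refining the grid can destroy optimality. Take $m=1$, $K=\mathbb R$, $U=\log$, $r=0$, $\sigma=x_0=1$ and $T=2$. Let $\mu=1$ on $[0,1)$ and $\mu=\operatorname{sgn}W(1)$ afterwards. Then $\pi^*=\mu$ and $\log X^*(1)=W(1)-1/2$, so $V_2^c=V$. For $t>1$, however, $X^*(t)$ has a positive density given either value of $\pi^*(t)$. Hence (5) fails, and $V^c<V=V^r$.

## 4 The Semi-Recurrent Architecture: A Hedging Criterion

### 4.1 Characterizing the Attainable Strategies

Assumption 2.4 is in place in this subsection. For nonvanishing $\pi$, let $\mathcal G^\pi$ be the completed $\sigma$-algebra generated by the track record $(\pi,X^\pi)$, a random element of $L^2([0,T];\mathbb R^m)\times C([0,T])$. It is also generated by $(\pi,Z)$.

**Definition 4.1.** A nonvanishing $\pi\in\mathcal A$ is *self-hedging* if every bounded $\mathcal G^\pi$-measurable $H$ has the form
$$H=\mathbb E_{\mathbb Q}H+\int_0^T\phi\,dZ$$
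with an $\mathbb F$-progressively measurable $\phi\in L^2(\mathbb Q\otimes dt)$.

Discounted wealth has a nonzero integrand with respect to $Z$. So this says that $H$ can be replicated by trading only the fund $X^\pi$ and the bond.

**Theorem 4.2.** *Under Assumption 2.4, the following are equivalent for a nonvanishing $\pi\in\mathcal A$.*

*(i) $\pi$ is a limit in probability of strategies from $\bigcup_N\mathcal A_N^r$.*

*(ii) $\pi$ is self-hedging.*

*(iii) For every deterministic step function $h$,*
$$\mathbb E_{\mathbb Q}\big[e^{\mathrm i\int_0^Th^\top dW}\bigm|\mathcal G^\pi\big]=\exp\Big(\mathrm i\int_0^Th^\top u\,dZ-\frac12\int_0^T\big(|h|^2-(h^\top u)^2\big)dt\Big).\tag{8}$$

*(iv) $\pi$ is an $H^2$-limit of strategies from $\bigcup_N\mathcal A_N^r$.*

*In particular, if $\pi^*$ is optimal and nonvanishing, then $V^r=V$ if and only if $\pi^*$ is self-hedging.*

*Proof.* Clearly (iv) implies (i). The final statement follows from the equivalences and Lemmas 2.1 and 2.3.

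*Step 1. (i) implies (ii).*

By Lemma 2.3, we may take the approximations $\pi^n$ from $\bigcup_N\mathcal A_N^0$. Since $\pi$ is nonvanishing, $u^n\to u$ in $L^2(\mathbb Q\otimes dt)$ and $Z^n\to Z$ uniformly in probability.

Let $H=\Phi(\pi,Z)$ with $\Phi$ bounded and continuous. Then $H^n:=\Phi(\pi^n,Z^n)\to H$ in $L^2(\mathbb Q)$. By (2), $H^n$ is a functional of the Brownian motion $Z^n$. Itô's representation theorem for $Z^n$ shows that the integrand $\psi^n$ of $H^n$ with respect to $W$ satisfies
$$\psi^n=(\psi^{n\top}u^n)\,u^n.$$
By the Itô isometry, $\psi^n$ converges in $L^2(\mathbb Q\otimes dt)$ to the integrand $\psi$ of $H$. Hence $\psi=(\psi^\top u)u$, which is the required representation. Such $H$ are dense in $L^2(\mathcal G^\pi,\mathbb Q)$.

*Step 2. (ii) implies (iii).*

Put $h^\perp:=h-(h^\top u)u$. The process
$$M:=\exp\Big(\mathrm i\int_0^\cdot(h^\perp)^\top dW+\frac12\int_0^\cdot|h^\perp|^2dt\Big)$$
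is a bounded $\mathbb Q$-martingale orthogonal to $Z$. By (ii), $\mathbb E_{\mathbb Q}[HM(T)]=\mathbb E_{\mathbb Q}H$ for all bounded $\mathcal G^\pi$-measurable $H$. So $\mathbb E_{\mathbb Q}[M(T)\mid\mathcal G^\pi]=1$, which is (8).

*Step 3. (iii) implies (iv): Imitating the law of the track record.*

The truncations $\pi\min\{1,k/|\pi|\}$ are admissible, have the same $u$ and $Z$, and inherit (8). We may thus assume that $\pi$ is bounded. Choose uniformly bounded adapted strategies $\tilde\pi^n\to\pi$ in probability, with finitely many values in $K\setminus\{0\}$, which are constant on the intervals of grids with $N_n\to\infty$.

Fix $n$. Under $\mathbb Q$, $\Delta Z_i$ is independent of $\mathcal F_{t_i}$, and $\tilde\pi^n(0)$ is constant. Sampling the conditional laws successively, we see that $(\tilde\pi^n(t_i),\Delta Z_i)_i$ has the law of
$$\big(G_i(\Delta Z_0,\dots,\Delta Z_{i-1},\upsilon_1,\dots,\upsilon_i),\ \Delta Z_i\big)_i.$$
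Here the $G_i$ are finitely valued Borel maps, and the $\upsilon_j$ are independent uniform variables, independent of $Z$. After a change on sets of arbitrarily small probability, the $G_i$ are almost everywhere continuous, with values in the same finite set.

Now replace $\upsilon_j$ by the fractional part of $k\Delta Z_{j-1}$. By the Riemann–Lebesgue lemma, the joint law of all arguments converges to the original one as $k\to\infty$. The linear interpolations of $Z$ converge uniformly to $Z$. So a diagonal choice gives uniformly bounded maps $F^n_i$ with values in $K\setminus\{0\}$ such that the step processes $F^n(Z)$, with values $F^n_i(\Delta Z_0,\dots,\Delta Z_{i-1})$, satisfy
$$(F^n(Z),Z)\to(\pi,Z)\quad\text{in law under }\mathbb Q.$$

*Step 4. (iii) implies (iv): Closing the loop.*

Define recursively $\pi^n(t_i):=F_i^n(\Delta Z_0^n,\dots,\Delta Z^n_{i-1})$, where $Z^n$ is the Brownian motion belonging to $\pi^n$ itself. By (2), $\pi^n\in\mathcal A^h_{N_n}$. Moreover, $(\pi^n,Z^n)$ has the $\mathbb Q$-law of $(F^n(Z),Z)$. As a functional of $Z^n$, the strategy $\pi^n$ is self-hedging, so it satisfies (8).

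Put $g^n:=h^\top u^n$ and $g:=h^\top u$. Since $\pi$ is nonvanishing, $(\pi^n,g^n,Z^n)\to(\pi,g,Z)$ in law. This convergence holds jointly with $\int g^ndZ^n\to\int g\,dZ$. Indeed, for the moving average $g_\delta(t):=\delta^{-1}\int_{(t-\delta)^+}^tg$, integration by parts makes $\int g_\delta\,dZ$ a continuous functional of $(g,Z)$. The mean square error $\mathbb E_{\mathbb Q}\int|g^n-g^n_\delta|^2dt$ converges to $\mathbb E_{\mathbb Q}\int|g-g_\delta|^2dt$, which vanishes with $\delta$.

Multiply (8) for $\pi^n$ by $\Phi(\pi^n)$, take expectations and pass to the limit. By (8) for $\pi$, we obtain the hypothesis of Lemma 2.5. Hence $\pi^n\to\pi$ in probability, and in $H^2$ by boundedness. Lemma 2.3 gives (iv). $\square$

**Remark 4.3.** Step 3 is an instance of the density of adapted processes among causal couplings [12]. That result only reproduces the law of the track record. The hedging property is what recovers its dependence on the unobserved part of the market, and with it the expected utility.

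**Remark 4.4.** A self-hedging strategy need not be adapted to its own wealth. For $m=1$, every nonvanishing strategy is self-hedging, including $\operatorname{sgn}W$, whose wealth reveals only $|W|$. A related distinction appears in [15, Proposition 3.8].

For strategies which depend only on current prices, the criterion becomes explicit.

**Corollary 4.5.** *Under Assumption 2.4, let $\pi^*$ be optimal, nonvanishing and a Borel function of $(t,S(t))$. Then $V^r=V$ if and only if there are $t_*\in[0,T]$, a vector $k\neq0$ and a real Borel function $\varphi$ such that*
$$\pi^*(t)=\varphi\big(t,k^\top\log S(t)\big)\,k\quad\text{for a.e. }t<t_*,$$
*and $\pi^*(t)$ is deterministic for a.e. $t>t_*$.*

*Proof.* Since $\log S-\sigma W$ is deterministic, $\alpha^*(t)=a(t,W(t))$ for a Borel map $a$. Suppose $V^r=V$. By (8), the $\mathbb Q$-law of $W(t)$ given $\mathcal G^{\pi^*}$ is Gaussian, with mean $\int_0^tu\,dZ$ and covariance
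$$\Sigma_t=\int_0^t(I-uu^\top)\,ds.$$
For a.e. $t$, the variable $a(t,W(t))$ is $\mathcal G^{\pi^*}$-measurable, so this law is carried by a level set of $a(t,\cdot)$. Unless $\alpha^*(t)$ is deterministic, $\Sigma_t$ is therefore almost surely singular. A unit vector $e$ in its kernel satisfies $u=\pm e$ a.e. on $[0,t]$. Then $ee^\top=\lim_{s\to0}s^{-1}\int_0^suu^\top$ does not depend on $t$, and it is deterministic by Blumenthal's law.

Let $t_*$ be the essential supremum of the times at which $\alpha^*$ is not deterministic, or $0$ if they form a null set. For $t<t_*$, the conditional law is $N(ee^\top W(t),t(I-ee^\top))$. Hence $\alpha^*(t)$, which equals its conditional expectation, is a multiple of $e$ depending only on $t$ and $e^\top W(t)$. Take $k=(\sigma^\top)^{-1}e$.

Conversely, such a strategy has $u=\pm u'$ with $u'$ deterministic and constant before $t_*$. Its track record is a functional of $Z':=\int u'^\top dW$. Since $dZ'=\pm dZ$, it is self-hedging. $\square$

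### 4.2 Reading the Coefficients from the Wealth

Random interest rates and volatilities behave very differently from random drifts: they can be observed at a vanishing cost.

**Proposition 4.6.** *Let $r$ and $\sigma$ have continuous paths, and let $K$ have nonempty interior. Every $\pi\in\mathcal A$ which is progressively measurable for the filtration of $O:=(r,\sigma\sigma^\top)$ is an $H^2$-limit of semi-recurrent strategies. In particular, $V^r=V$ if $O$ generates $\mathbb F$.*

*Proof.* By density, we may assume that on each of finitely many intervals, $\pi$ is a bounded continuous $K$-valued function of $O$ at finitely many strictly earlier times $\tau_l$. Choose $k_1,\dots,k_d\in K$ such that the matrices $k_jk_j^\top$ span the symmetric matrices.

Starting at the first grid point after each $\tau_l$, hold $0$ for one step and then each $k_j$ for $\lfloor\sqrt N\rfloor$ steps. The first logarithmic return, divided by $T/N$, converges to $r(\tau_l)$. By continuity and the law of large numbers, the realized variance of the $j$th block, divided by its duration, converges in probability to $k_j^\top\sigma\sigma^\top(\tau_l)k_j$.

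At all other grid points, insert the resulting estimates of $O(\tau_l)$ into $\pi$. The total probing time tends to zero, so these uniformly bounded members of $\mathcal A_N^h$ converge to $\pi$ in $H^2$. Apply Lemmas 2.3 and 2.1. $\square$

## 5 Two Applications to Path Dependent Drifts

### 5.1 The Loss in High-Dimensional Markets

**Theorem 5.1.** *Let $U=\log$, let $r$ be constant, and let $\sigma=\varsigma I_m$ with constant $\varsigma>0$. Suppose $K=K_1^m$ and $\theta_j(t)=\vartheta(t,B_j)$ for a bounded progressively measurable functional $\vartheta$. None of the data depends on $m$. Put*
$$\psi(y):=\max_{k\in K_1}\big(\varsigma ky-\tfrac12\varsigma^2k^2\big),\qquad V_0:=\log x_0+rT.$$
*Then $V=V_0+m\int_0^T\mathbb E[\psi(\theta_1(t))]\,dt$, whereas both $V^c$ and $V^r$ equal*
$$V_0+m\int_0^T\psi(\mathbb E[\theta_1(t)])\,dt+o(m),\qquad m\to\infty.\tag{9}$$
*In particular, $(V-V^r)/m\to\frac12\int_0^T\operatorname{Var}\theta_1(t)\,dt$ if $K_1=\mathbb R$.*

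*Proof.* *Step 1. Reduction to predicting one bit per stock.*

We have
$$J(\pi)=V_0+\sum_j\mathbb E\int_0^T\big(\varsigma\pi_j\theta_j-\tfrac12\varsigma^2\pi_j^2\big)dt.$$
This gives the formula for $V$. It also shows that (9) without the error term is the value of the best deterministic strategy, which is a lower bound for $V^c$.

For the upper bound, it suffices to consider $\pi\in\bigcup_N\mathcal A^0_N$. Such a strategy is adapted to $Z$ by (2), so
$$J(\pi)\le V_0+\sum_j\int_0^T\mathbb E\big[\psi(\mathbb E[\theta_j(t)\mid Z])\big]dt.$$
For an integrable functional $g$ of Brownian motion, let
$$\Delta_m(g):=\sup_\pi\frac1m\sum_j\mathbb E\big|\mathbb E[g(B_j)\mid Z]-\mathbb E[g(B_1)]\big|,$$
the supremum being over these strategies. As $\psi$ is locally Lipschitz, dominated convergence reduces (9) to $\Delta_m(g)\to0$ for each fixed $g$. Since $\Delta_m$ is a seminorm bounded by $2\|g\|_{L^1}$, we may take $g$ to be an indicator. Write $\chi_j:=g(B_j)$ and $\chi:=(\chi_1,\dots,\chi_m)$.

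*Step 2. An information bound.*

After an initial enlargement by $\chi_j$, the process $B_j$ is a Brownian motion plus a drift $c_j$ with $\mathbb E\int_0^Tc_j^2dt\le2\log2$; see [1]. The stocks are independent, so in $\mathbb F\vee\sigma(\chi)$ we have
$$dZ=y\,dt+d\tilde Z,\qquad y:=u^\top b,\qquad b_j:=\theta_j+c_j,$$
where $\tilde Z$ is a $\mathbb P$-Brownian motion.

Let $\hat y$ be the optional projection of $y$ onto the filtration of $Z$. The innovation $\hat Z:=Z-\int\hat y\,dt$ is a Brownian motion in that filtration. The relative entropy of $\mathcal L(Z)$ with respect to Wiener measure is $\frac12\mathbb E\int\hat y^2dt$; see [13, Chapter 7]. Apply this formula also conditionally on $\chi$ and subtract. By Jensen's inequality, the mutual information satisfies
$$I(\chi;Z)\le\tfrac12\Lambda,\qquad\Lambda:=\mathbb E\int_0^T(y-\hat y)^2dt=\mathbb E\int_0^Ty\,(y-\hat y)\,dt.$$

*Step 3. Proving $\Lambda=o(m)$ uniformly in $\pi$.*

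Approximate $b_1$ within $\varepsilon$ in $L^2(\mathbb P\otimes dt)$ by a bounded adapted step process, and use the same functional for every stock. This gives a process $b'$ with $\mathbb E\int|b-b'|^2dt\le\varepsilon^2m$ and $|b'|\le C_\varepsilon\sqrt m$. Its partition $(s_l)$ does not depend on $m$ or $\pi$.

Since $d\hat Z=(y-\hat y)\,dt+d\tilde Z$,
$$\mathbb E\int_{s_l}^{s_{l+1}}u^\top b'\,(y-\hat y)\,dt=\mathbb E\Big[b'(s_l)^\top\int_{s_l}^{s_{l+1}}u\,d\hat Z\Big]\le C_\varepsilon\sqrt{m(s_{l+1}-s_l)}.$$
The inequality uses that $u$ is a unit vector adapted to $Z$. Summing over $l$ and estimating the contribution of $b-b'$ by Cauchy–Schwarz gives $\Lambda\le C'_\varepsilon\sqrt m+\varepsilon\sqrt{m\Lambda}$. Hence $\Lambda\le2C_\varepsilon'\sqrt m+\varepsilon^2m$.

Finally, Pinsker's inequality and the independence of the $\chi_j$ yield
$$2\sum_j\mathbb E\big[(\mathbb E[\chi_j\mid Z]-\mathbb E\chi_j)^2\big]\le\sum_jI(\chi_j;Z)\le I(\chi;Z)=o(m).$$
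So $\Delta_m(g)\to0$. $\square$

### 5.2 The Momentum Market Revisited

Example 4.3 of [17] has $m=5$, $K=\mathbb R^5$, $U=2\sqrt{\cdot}$, $x_0=1$, $T=1/2$, $r=0.1$ and $\sigma=0.15I+0.05\,\mathbf 1\mathbf 1^\top$. The drift is $\mu_j=0.1+0.02\,\eta_j$, where
$$\eta_j(t):=\begin{cases}1&\text{if }S_j(t)\ge\frac1t\int_0^tS_j(\tau)\,d\tau,\\-1&\text{otherwise.}\end{cases}$$
As in [17], we take adapted prices as given. The proof below applies equally if $\mathbb P$ is constructed from $\mathbb Q$ by Girsanov's theorem and $\mathbb F$ is the price filtration.

The deep primal SMP algorithm returned the bounds $2.0513$ and $2.0515$. The value was accordingly estimated as $2.0515$, and the upper bound $2.0755$ of the deep SMP algorithm [7] was set aside. Holding only the bond yields $2e^{0.025}\approx2.0506$.

**Proposition 5.2.** *In this market, $V>2.069$ and $V^c\le V^r<V$.*

*Proof.* *Step 1. An explicit strategy.*

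Take $\alpha=2\theta$ and $d\mathbb P':=\mathcal E(2\int\theta^\top dW)_T\,d\mathbb Q$. A direct computation and Jensen's inequality give
$$V\ge2e^{rT/2}\,\mathbb E'\big[e^{\frac12\int_0^T|\theta|^2dt}\big]\ge2\exp\Big(0.025+\frac12\mathbb E'\int_0^T|\theta|^2dt\Big).\tag{10}$$
The matrix $\sigma$ has eigenvalue $0.4$ on $\mathbf 1$ and $0.15$ on $\mathbf 1^\perp$. Therefore
$$|\theta|^2=\frac1{80}+\frac{11}{900}\,\#\{i<j:\eta_i\ne\eta_j\}.\tag{11}$$

*Step 2. The probability that two signals differ.*

Under $\mathbb P'$, $\log S_j$ has drift in $[0.035,0.115]$ and martingale part $\sqrt{0.05}\,\beta_j$. The $\beta_j$ are Brownian motions with pairwise correlation $0.55$. Fix $t\in(0,1/2]$. The variables
$$\zeta_j:=\sqrt3\,t^{-3/2}\int_0^t(\beta_j(t)-\beta_j(\tau))\,d\tau$$
are standard normal with the same correlation. By Jensen's inequality,
$$\frac1t\int_0^t\frac{S_2(\tau)}{S_2(t)}\,d\tau\ge\exp\big(-\sqrt{t/60}\,\zeta_2-0.0575\,t\big),$$
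so $\zeta_2<-0.446\sqrt t$ implies $\eta_2(t)=-1$.

Next, write $\beta_1(t)-\beta_1(\tau)=k(\tau)\zeta_1+Y(\tau)$ with $k(\tau):=\frac{\sqrt3}2t^{-3/2}(t^2-\tau^2)\ge0$. The Gaussian process $Y$ is independent of $(\zeta_1,\zeta_2)$ and has time average zero. Its variance is at most $t-\tau$ and has time average $t/10$. We have $\eta_1(t)=1$ whenever $\zeta_1\ge0$ and
$$A:=\frac1t\int_0^t\exp\big(-\sqrt{0.05}\,Y(\tau)-0.035(t-\tau)\big)d\tau\le1.$$
From $e^x\ge1+x$ we get $A\ge1-0.0175t$. Taking the Gaussian expectation and using $e^x\le1+x+x^2/2$ for $x\le0$, we get
$$\mathbb E'A\le1-0.015t+0.035^2t^2/6\le1-0.01489t.$$
Markov's inequality for $A-1+0.0175t$ gives $\mathbb P'(A\le1)\ge0.85$. Moreover,
$$\mathbb P'(\zeta_1\ge0,\ \zeta_2<-0.446\sqrt t)\ge\frac{\arccos0.55}{2\pi}-\frac{0.446\sqrt t}{2\sqrt{2\pi}}\ge0.1573-0.089\sqrt t.$$
By symmetry, $\mathbb P'(\eta_i(t)\neq\eta_j(t))\ge1.7\,(0.1573-0.089\sqrt t)$ for $i\ne j$. The time average of this bound exceeds $0.196$. There are ten pairs, so (11) gives $\frac12\mathbb E'\int_0^T|\theta|^2dt>0.0091$. By (10), $V>2e^{0.0341}>2.069$.

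*Step 3. The value is not attained.*

Norms refer to $L^2(\mathbb Q)$. Replicate $e^{rT}L(T)^2/\|L(T)\|^2$ and stop the strategy to make it admissible. Fatou's lemma gives $V\ge2e^{rT/2}\|L(T)\|$. For $\pi\in\mathcal A^0_N$, terminal wealth is a functional of $Z$, so Cauchy–Schwarz gives
$$J(\pi)\le2e^{rT/2}\,\big\|\mathbb E_{\mathbb Q}[L(T)\mid Z]\big\|.$$

Suppose $V^r=V$. Then $\mathbb E_{\mathbb Q}[L(T)\mid Z^n]\to L(T)$ in $L^2(\mathbb Q)$ along a sequence of such strategies. The corresponding integrands are adapted to $Z^n$ and converge to $L\theta$. As $\eta_j=\operatorname{sgn}(L\sigma\theta)_j$, there are $t>0$ and a subsequence along which $\eta_1(t)$ and $\eta_2(t)$ are $L^2$-limits of functionals of $Z^n$.

These functionals have integrands parallel to $u^n$. Hence the integrands of $\eta_1(t)$ and $\eta_2(t)$ are a.e. parallel to each other. But $\eta_j(t)$ is a functional of $\sigma_{j\cdot}W$, so its integrand has the form $\phi_j\sigma_{j\cdot}^\top$. The rows of $\sigma$ are linearly independent. Thus $\phi_1\phi_2=0$ a.e., and $\operatorname{Cov}_{\mathbb Q}(\eta_1(t),\eta_2(t))=0$.

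On the other hand, $\eta_1(t)$ and $\eta_2(t)$ are the same functional of two Brownian motions with correlation $0.55$. It is nonconstant by Step 2. If $\Pi_n$ denotes its $n$th chaos component, the covariance equals $\sum_{n\ge1}0.55^n\|\Pi_n\|^2>0$, a contradiction. $\square$

**Remark 5.3.** The reported estimate accounts for less than five percent of the optimal gain over the bond. The agreement of the two reported bounds could not reveal this. By the construction in [17, Lemma 3.2], every strategy has an adjoint process $p$ such that $p(T)=-U'(X^\pi(T))$ and $pX^\pi$ is a martingale. With the Legendre–Fenchel transform $\widetilde U$, the quantity used as an upper bound in [17] then equals
$$\mathbb E[\widetilde U(-p(T))]-x_0p(0)=J(\pi),$$
whether or not $\pi$ is optimal.

## 6 Conclusion

For constant interest rate and volatility, with prices generating the filtration, we have obtained exact criteria for both architectures. If the optimal strategy is bounded and bounded away from zero, the classical architecture reaches the value precisely when that strategy is a wealth feedback. If the optimal strategy is nonvanishing, the semi-recurrent architecture reaches the value precisely when it is self-hedging. We have not characterized attainability for optimal strategies that vanish on a set of positive measure, and we make no claim about the convergence of the training procedure.

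When the criteria fail, larger networks and longer training cannot close the gap on fine grids. In the markets of Theorem 5.1, the entire advantage over deterministic investment is lost to leading order. For such drifts, the networks need further market information among their inputs.
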